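# Lottery Tickets Win Through Effective Perturbations: The Infinite-Width Limit of Iterative Magnitude Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative magnitude pruning (IMP) finds sparse subnetworks that train well from their original initialization but worse from a fresh one. What the mask encodes, and why it is tied to the initialization, has been open since the lottery ticket hypothesis was proposed. We answer both questions in the infinite-width feature learning limit, for MLPs of any depth, any fixed density and any fixed number of pruning rounds. Training changes a vanishing fraction of the mask entries. Multiplied by the initial weights, however, these entries reproduce an explicit multiple of the learned update in spectral norm. Consequently, a rewound ticket trains like a noisy dense network that is already partially trained, whereas a reinitialized ticket trains like a randomly pruned network. For two-hidden-layer networks with fixed outer layers, we deduce that magnitude pruning finds winning tickets at every density. They attain the test error bound of the trained dense network, up to a constant factor, before any retraining. After reinitialization, the same masks can require a number of steps linear in the input dimension.

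## 1 Introduction

The lottery ticket hypothesis (Frankle and Carbin, 2019) asserts that a randomly initialized network contains a sparse subnetwork which, trained alone, matches the full network in at most as many steps. The evidence comes from IMP, which trains a network, removes its smallest weights, rewinds the others to their initial values, and repeats.

We consider an MLP of width $n$ with $L\ge2$ hidden layers and inputs $\xi\in\mathbb R^d$,
$$h^1=U\xi,\qquad x^l=\phi(h^l),\qquad h^l=W^lx^{l-1}\ \ (2\le l\le L),\qquad f(\xi)=a^\top x^L/n .$$
It is initialized at $U_0$, $a_0$ and $W_0^l=G^l/\sqrt n$, where all entries of $U_0,a_0,G^l$ are independent standard Gaussians. The backward pass is $b^L=a$, $\delta^l=\phi'(h^l)\odot b^l$, $b^{l-1}=(W^l)^\top\delta^l$. Write $\chi$ for the derivative of the loss with respect to $f$. In the maximal update parameterization ($\mu$P; Yang and Hu, 2021), an SGD step with masks $M^l\in\{0,1\}^{n\times n}$ is
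$$U\leftarrow U-\eta\chi\,\delta^1\xi^\top,\qquad a\leftarrow a-\eta\chi\,x^L,\qquad W^l\leftarrow W^l-M^l\odot\frac{\eta\chi\,\delta^l(x^{l-1})^\top}{n}.$$

We prune the hidden matrices, which hold all but $O(n)$ of the parameters, and usually omit the layer index. Fix densities $1=s_0>s_1>\dots>s_K>0$ and let $M_0$ be all ones. Round $k$ starts from $U_0$, $a_0$ and $M_k\odot W_0$. It ends with hidden weights $M_k\odot(W_0+\Delta_k)$, where $\Delta_k$ is the sum of the round's updates before masking. The next mask is defined entrywise by
$$M_{k+1}=M_k\odot\mathbf 1\{\sqrt n\,|W_0+\Delta_k|>\theta_{k+1}\},\tag{IMP}$$
where $\theta_{k+1}\ge0$ is the smallest threshold that leaves at most $s_{k+1}n^2$ weights. The network at the start of round $k\ge1$ is called a *ticket*.

Experiments have raised several puzzles about tickets. They lose their advantage when reinitialized (Frankle and Carbin, 2019), but retain much of it when only the initial signs are kept. They even beat chance without being trained, which led Zhou et al. (2019) to conjecture that masking is itself a form of training. Paul et al. (2023) pose the underlying question directly: what does the mask of a winning ticket encode? To the best of our knowledge, no theorem has answered it for IMP in a deep nonlinear network.

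Our approach comes from the study of Sharpness Aware Minimization by Haas et al. (2024). They distinguish *vanishing* from *effective* weight perturbations. A hidden-layer perturbation with entries of order $1/n$ is negligible next to weights of order $n^{-1/2}$, yet it has an order-one effect if it is of low rank and aligned with the activations. We view the data-dependent part of a pruning mask as a weight perturbation, and find that magnitude pruning produces exactly this scaling.

**Contributions.**

1. We prove that a ticket equals the magnitude-pruned initialization plus an explicit multiple of the learned update, up to $o(1)$ in spectral norm (Theorem 2).
2. We determine the infinite-width training dynamics of IMP (Theorem 6). Rewinding and sign-preserving reinitialization give effective perturbations. Full reinitialization erases all influence of the earlier training (Corollary 7).
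3. We prove at every depth that, after short training, the mask alone lowers the loss of the rescaled initialization (Theorem 8).
4. We prove that magnitude pruning finds winning tickets in two-hidden-layer networks with fixed outer layers, with an unbounded separation from reinitialization (Theorem 9).

## 2 Background and related work

**Lottery tickets.** Evci et al. (2022) and Paul et al. (2023) show empirically that tickets return to the region of the solution they were pruned from. Proofs of the *strong* lottery ticket hypothesis (Malach et al., 2020; Pensia et al., 2020; Burkholz, 2022) construct a mask that approximates a given target inside a larger random network. They do not analyze the masks that IMP finds. Elesedy et al. (2020) analyze IMP for linear models, and Zhang et al. (2021) study one-hidden-layer networks with a given mask. Kumar et al. (2024) relate the capacity of a sparse network to the mutual information between its mask and the data. We identify the form this information takes.

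**Sparse networks at large width.** Existing theory treats random masks (Yang and Wang, 2023; Dey et al., 2024) or describes masks chosen at initialization by graphons (Pham et al., 2025). In our setting, IMP masks have the same constant graphon as random masks. Their advantage lies in their correlation with the weights.

**Tensor Programs.** Haas et al. (2024) point out that entrywise products with weight matrices fall outside the Tensor Programs framework. They treat one such product, in Adaptive SAM, by a law-of-large-numbers heuristic. IMP involves a product that is also discontinuous and depends on the whole training run. That a threshold responds linearly on average under Gaussian noise is classical (Bussgang, 1952). We need this response in spectral norm, for signals that depend on the noise. Our universality step adapts the tree expansion of Bayati et al. (2015) and the polynomial approximation of Wang et al. (2024) to several entrywise dependent matrices. Golikov and Yang (2022) cover independent non-Gaussian matrices.

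## 3 Magnitude pruning induces effective perturbations in wide neural networks

Let $g$ be a standard Gaussian with density $\gamma$. For a density $s\in(0,1)$ define $\tau,\kappa,v$ by
$$\mathbb P(|g|>\tau)=s,\qquad \kappa=2\tau\gamma(\tau),\qquad v=\mathbb E[g^2;|g|>\tau]=s+\kappa .$$
We write $\tau_k,\kappa_k,v_k$ for the values at $s_k$, and set $v_0=1$. The spectral norm is $\|\cdot\|_*$. Limits are in probability as $n\to\infty$, and "whp" means with probability tending to one. All proofs are in Appendix B.

**Intuition.** Compare the IMP mask with the data-independent mask $\mathbf 1\{|G|>\tau\}$. A weight just below the threshold is rescued if its update points away from zero. A weight just above it is dropped if its update points towards zero. Either event changes the rewound matrix by about $\operatorname{sign}(\Delta_{ij})\,\tau/\sqrt n$, and together they have probability about $2\gamma(\tau)\sqrt n|\Delta_{ij}|$. The average change is therefore $\kappa\Delta_{ij}$.

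This calculation treats $\Delta$ as independent of $G$, which it is not. The following property replaces independence.

**Definition 1 (Tame updates).** A sequence of random vectors $z\in\mathbb R^n$ is *tame* if for every $\varepsilon>0$ there is a $B$ such that $\frac1n\sum_iz_i^2\mathbf 1\{|z_i|>B\}\le\varepsilon$ whp. A sequence of matrices is *tame* if it has the form $\frac1n\sum_{m=1}^ru_mw_m^\top$ with $r$ fixed and all $u_m,w_m$ tame.

**Theorem 2 (The mask stores the update).** *Let $G\in\mathbb R^{n\times n}$ have iid standard Gaussian entries. Let $\Delta_0,\dots,\Delta_{k-1}$ be tame and let $\theta_j\to\tau_j$ for $1\le j\le k$. The matrices and thresholds may depend on $G$ arbitrarily. Define entrywise*
$$M=\prod_{j=1}^k\mathbf 1\{|G+\sqrt n\Delta_{j-1}|>\theta_j\},\qquad M^\circ=\mathbf 1\{|G|>\tau_k\}.$$
*Then, for both $\omega(g)=g$ and $\omega(g)=\operatorname{sign}(g)$,*
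$$\Big\|\,n^{-1/2}(M-M^\circ)\odot\omega(G)-2\omega(\tau_k)\gamma(\tau_k)\,\Delta_{k-1}\Big\|_*\to0 .$$
*In particular, $M\odot W_0=M^\circ\odot W_0+\kappa_k\Delta_{k-1}+o(1)$ in spectral norm.*

**Other reset rules.** Instead of rewinding, one can set the surviving weights to $V/\sqrt n$ for another matrix $V$. Table 1 lists three rules. Here $G'$ is a standard Gaussian matrix independent of everything else.

| Reset rule | $V$ | $\kappa_V$ | Variance $\sigma_V^2$ | Covariance $c_V$ | Perturbation |
|---|---|---|---|---|---|
| Rewind | $G$ | $2\tau\gamma(\tau)$ | $v$ | $v$ | effective |
| Keep signs | $\operatorname{sign}(G)\odot\lvert G'\rvert$ | $2\sqrt{2/\pi}\,\gamma(\tau)$ | $s$ | $2\sqrt{2/\pi}\,\gamma(\tau)$ | effective |
| Reinitialize | $G'$ | $0$ | $s$ | $0$ | vanishing |

**Table 1 (Reset rules at density $s$).** The coefficient $\kappa_V$ multiplies the stored update. For a single entry, $\sigma_V^2=\mathbb E[M^\circ V^2]$ and $c_V=\mathbb E[M^\circ VG]$.

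**Proposition 3 (Effect of the mask on other matrices).** *In the setting of Theorem 2:*

*(a) The maximal number of nonzero entries in a row or column of $M-M^\circ$ is $o(n)$.*

*(b) $\|M\odot\Delta'-s_k\Delta'\|_*\to0$ for every tame $\Delta'$.*

*(c) $\|n^{-1/2}(M-M^\circ)\odot V-\kappa_V\Delta_{k-1}\|_*\to0$ for each rule in Table 1 at density $s_k$.*

**Remark 4 (Rewinding undoes only part of the training).** By Theorem 2 and (b), the pruned *trained* matrix is $M^\circ\odot W_0+v_k\Delta_{k-1}+o(1)$. Rewinding merely replaces $v_k$ by $\kappa_k$. The retained fraction $\kappa/v$ is about $0.46$, $0.69$ and $0.88$ at densities $50\%$, $20\%$ and $1\%$. It tends to one as $s\to0$, because $s\le\kappa/\tau^2$.

## 4 Iterative magnitude pruning in the infinite-width limit

**Assumptions.** The derivative $\phi'$ is bounded and Lipschitz, and the loss is continuously differentiable in $f$. Depth, densities, batch sizes, numbers of steps and training sequences do not depend on $n$. Learning rates are constants that may vary between layers, steps and rounds, and may be zero. In the final round we allow the surviving weights to be set to $cV/\sqrt n$, for any rule in Table 1 and any constant $c>0$. Standard IMP has $V=G$ and $c=1$.

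**Definition 5 (Dense surrogate).** Independently for each hidden matrix, draw $\bar A_0,\dots,\bar A_K\in\mathbb R^{n\times n}$ such that the vectors $\sqrt n(\bar A_{0,ij},\dots,\bar A_{K,ij})$ are iid $\mathcal N(0,\Sigma)$. Here, for $k,k'<K$,
$$\Sigma_{kk'}=v_{\max(k,k')},\qquad\Sigma_{kK}=c\,c_V,\qquad\Sigma_{KK}=c^2\sigma_V^2 .$$
Round $0$ starts from hidden weights $\bar A_0$. Round $k\ge1$ starts from $\bar A_k+\kappa_k\bar\Delta_{k-1}$, with $c\kappa_V$ in place of $\kappa_K$. Every round starts from $U_0,a_0$ and runs *unmasked* SGD with the hidden updates multiplied by $s_k$. The matrix $\bar\Delta_k$ is the sum of these updates before the multiplication.

**Theorem 6 (Infinite-width limit of IMP).** *The updates $\Delta_k$ of IMP are tame and $\theta_k\to\tau_k$, so Theorem 2 applies in every round. For every round, step and input, the outputs of IMP and of the dense surrogate converge to the same deterministic limit.*

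The surrogate is an ordinary Gaussian Tensor Program, so the rules of Yang and Hu (2021) compute this limit. For one-shot pruning with rewinding, the ticket trains like the dense network with hidden weights initialized at
$$v\Big(W_0+\frac\kappa v\Delta_0\Big)+\sqrt{v(1-v)}\;W',$$
where $W'$ is an independent copy of $W_0$. Up to scale and noise, this point lies a fraction $\kappa/v$ of the way from the initialization to the trained weights.

Under full reinitialization, $\kappa_V=c_V=0$, so the last round of the surrogate does not involve the earlier ones. Setting the earlier learning rates to zero makes $M_K$ uniformly random and leaves that round unchanged. This proves the following.

**Corollary 7 (Reinitialized tickets are random subnetworks).** *The limiting training dynamics of a reinitialized ticket do not depend on the data used to find its mask. They equal those of a uniformly random mask of the same density.*

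## 5 Rewound tickets win and reinitialized tickets do not

We now show that the stored update is useful. This section considers one-shot pruning ($K=1$) at an arbitrary density $s\in(0,1)$.

**Masking is training.** The first result confirms the conjecture of Zhou et al. (2019) for short training at every depth, with all layers trained and rewound.

**Theorem 8 (The mask alone lowers the loss).** *Assume $\phi'>0$. Take a dataset $(\xi_i,y_i)_{i\le N}$ for which the matrix $\big(\mathbb E\,\phi(\mathbf g^\top\xi_i)\phi(\mathbf g^\top\xi_j)\big)_{ij}$, $\mathbf g\sim\mathcal N(0,I_d)$, is positive definite. Assume that the loss derivatives at $f=0$ are not all zero. Train for $T\ge1$ full-batch steps, prune, and rewind with the variance-preserving factor $c=v^{-1/2}$. Then the limiting training loss of the untrained ticket is*
$$\mathcal L_0-\lambda\eta+o(\eta)\qquad(\eta\to0)$$
*for some $\lambda>0$. Here $\mathcal L_0$ is the loss of the zero function, which is also the limiting loss of the initial network and of the untrained reinitialized ticket.*

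**Winning tickets.** For long training we fix the outer layers and use standard rewinding. We assume
$$0<\nu\le\phi'\le1,\qquad c_\phi:=\sup_z|\phi(z)-z\phi'(z)|<\infty.$$
An example is the smooth leaky ReLU $\nu z+(1-\nu)\log(1+e^z)$.

Let $\mathcal D$ be a distribution on $\{\|\xi\|\le1\}\times\{\pm1\}$. It has *margin* $\varrho>0$ if some $\psi$ with $\mathbb E\psi(\mathbf g)^2\le1$ satisfies $y\,\mathbb E[\psi(\mathbf g)\phi(\mathbf g^\top\xi)]\ge\varrho$ on the support of $\mathcal D$. Put $\operatorname{err}(f)=\mathbb P_{\mathcal D}(yf(\xi)\le1)$, which bounds the test error from above.

**Theorem 9 (Magnitude pruning finds winning tickets).** *Let $f$ be the trained dense network and $\hat f$ its untrained ticket.*

*(a) At any depth there is a constant $C=C(L,\phi)$ such that whp*
$$\sup_{\|\xi\|\le1}\big|\hat f(\xi)-\kappa^{L-1}f(\xi)\big|\le C\Big(1+\max_l\|\Delta_0^l\|_*\Big)^{L-2}.$$

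*(b) Let $L=2$ and let $\mathcal D$ have margin $\varrho$. Run online SGD on the logistic loss with $0<\eta\le\eta_0(\phi)$, and stop at an independent uniform time in $\{0,\dots,T-1\}$. Then*
$$\limsup_{n\to\infty}\ \mathbb E\big[\operatorname{err}(f)+\operatorname{err}(\hat f)\big]\le C(s,\phi)\,\frac{(1+\log T)^2}{\eta\varrho^2T}.$$

*(c) In the setting of (b), let $\mathcal D$ be uniform on $(e_i,y_i)_{i\le d}$, with labels drawn uniformly at random. For every $\zeta>0$, all large $T$ and then all large $n$, both $f$ and $\hat f$ have zero error with probability at least $1-\zeta$. In contrast, let $\tilde f_t$ be the reinitialized ticket after $t$ SGD steps on single fresh samples, with any learning rates. Then for every $T$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(y\tilde f_t(\xi)\le\varepsilon\big)\ge\tfrac12(1-t/d).$$

In (c), the rewound ticket matches the dense network after zero steps, while the same mask with fresh weights needs $\Omega(d)$ steps.

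## 6 Future work

Our results take the width to infinity at fixed training time and density. Networks in which individual hidden weights move as far as their initial size lie outside this regime, as does Adam, whose updates need not have low rank. The unconditional guarantee of Theorem 9(b) is limited to two hidden layers with fixed outer layers. At greater depth, Theorem 9(a) reduces it to a margin bound for the dense network. Theorem 6 also turns the choice of a pruning schedule into a question about a Gaussian system, which we have not studied.

## References

- M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.
- R. Burkholz. Most activation functions can win the lottery without excessive depth. *NeurIPS*, 2022.
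- J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report, 1952.
- Y. Cai, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks. *NeurIPS*, 2024.
- N. Dey, S. Bergsma, J. Hestness. Sparse maximal update parameterization. *NeurIPS*, 2024.
- B. Elesedy, V. Kanade, Y. W. Teh. Lottery tickets in linear models: An analysis of iterative magnitude pruning. arXiv, 2020.
- U. Evci, Y. Ioannou, C. Keskin, Y. Dauphin. Gradient flow in sparse neural networks and how lottery tickets win. *AAAI*, 2022.
- J. Frankle, M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.
- E. Golikov, G. Yang. Non-Gaussian Tensor Programs. *NeurIPS*, 2022.
- M. Haas, J. Xu, V. Cevher, L. C. Vankadara. $\mu$P$^2$: Effective sharpness aware minimization requires layerwise perturbation scaling. *NeurIPS*, 2024.
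- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- T. Kumar, K. Luo, M. Sellke. No free prune: Information-theoretic barriers to pruning at initialization. *ICML*, 2024.
- R. Latała. Some estimates of norms of random matrices. *Proc. AMS*, 2005.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.
- M. Paul, F. Chen, B. Larsen, J. Frankle, S. Ganguli, G. K. Dziugaite. Unmasking the lottery ticket hypothesis: What's encoded in a winning ticket's mask? *ICLR*, 2023.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos. Optimal lottery tickets via SubsetSum. *NeurIPS*, 2020.
- H. Pham, T.-A. Ta, T. Jacobs, R. Burkholz, L. Tran-Thanh. The graphon limit hypothesis. *NeurIPS*, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
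- T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, 2024.
- G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv, 2020.
- G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.
- H. Yang, Z. Wang. On the neural tangent kernel analysis of randomly pruned neural networks. *AISTATS*, 2023.
- S. Zhang, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Why lottery ticket wins? *NeurIPS*, 2021.
- H. Zhou, J. Lan, R. Liu, J. Yosinski. Deconstructing lottery tickets: Zeros, signs, and the supermask. *NeurIPS*, 2019.

## Appendix A. Notation and cited results

For vectors, write $\langle z\rangle=\frac1n\sum_iz_i$, $\langle z,z'\rangle=\langle z\odot z'\rangle$, $\|z\|_n^2=\langle z,z\rangle$ and $z^{>B}=z\odot\mathbf 1\{|z|>B\}$.

A tame vector satisfies $\|z\|_n\le C$ whp and $\max_i|z_i|=o(\sqrt n)$. Sums of tame vectors are tame, because
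$$\|(z+z')^{>2B}\|_n^2\le4\|z^{>B}\|_n^2+4\|z'^{>B}\|_n^2.\tag{1}$$
If $|F_{ij}|\le F'_{ij}$ for all $i,j$, then $\|F\|_*\le\|F'\|_*$. We use three published results.

**Sub-Gaussian matrices** (Vershynin, 2018, Theorem 4.4.5). If $X\in\mathbb R^{n\times n}$ has independent centered entries of sub-Gaussian norm at most $\sigma$, then $\|X\|_*\le C\sigma(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.

**Latała's inequality** (Latała, 2005). For independent centered entries,
$$\mathbb E\|X\|_*\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EX_{ij}^4\Big)^{1/4}\Big].$$

**Master Theorem** (Yang and Hu, 2021). Start from independent standard Gaussian vectors and independent matrices with iid $\mathcal N(0,1/n)$ entries. Generate finitely many vectors by coordinatewise pseudo-Lipschitz maps and by multiplication with the matrices or their transposes. Then each vector $z$ has a random variable $Z^z$ with the following properties.

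- For pseudo-Lipschitz $\Phi$, $\langle\Phi(z^1,\dots,z^m)\rangle\to\mathbb E\Phi(Z^{z^1},\dots,Z^{z^m})$.
- The assignment $z\mapsto Z^z$ commutes with coordinatewise maps.
- $Z^{Az}=\hat Z^{Az}+\sum_yc_yZ^y$, with deterministic $c_y$ and $y$ ranging over earlier vectors.
- The variables $\hat Z$ and those of the initial vectors are jointly Gaussian.

## Appendix B. Proof of main results

### B.1 Proof of Theorem 2

Tame matrices can be discretized with $e^{O(n)}$ choices. The next lemma allows a union bound of this size.

**Lemma B.1 (Many sparse matrices).** *Consider at most $e^{Dn}$ random $n\times n$ matrices. Suppose each has independent entries with $|X_{ij}|\le H$ and $\mathbb P(X_{ij}\ne0)\le p<1$. With probability at least $1-2e^{-n}$, all of them satisfy*
$$\|X-\mathbb EX\|_*\le C_DH\sqrt{n/\log(1/p)}.$$

*Proof.* We have $\mathbb E\exp(X_{ij}^2\log(1/p)/H^2)\le2$. So the centered entries have sub-Gaussian norm at most $CH/\sqrt{\log(1/p)}$. Apply the sub-Gaussian bound with $t^2=(D+1)n$ and take a union bound. ∎

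Below, we apply the lemma to all deterministic values of some parameters and then insert their random values. Expectations always refer to deterministic parameter values.

Write $\tau=\tau_k$, $\Delta=\Delta_{k-1}$ and $H=1+2\tau$. Let $\theta$ be $\theta_k$ rounded to a multiple of $1/n$, and let $M^\theta=\mathbf 1\{|G|>\theta\}$. Whp, $\theta$ is one of $O(n)$ values in $[\tau/2,2\tau]$, and both $\theta$ and $\theta_k$ exceed $\theta_1,\dots,\theta_{k-1}$ by a positive constant.

Collect the factors $u_m,w_m$ of all of $\Delta_0,\dots,\Delta_{k-1}$, and set
$$\alpha_i=1+\Big\lceil\Big(\sum_mu_{m,i}^2\Big)^{1/2}\Big\rceil,\qquad\beta_j=1+\Big\lceil\Big(\sum_mw_{m,j}^2\Big)^{1/2}\Big\rceil .$$
These vectors are tame. By Cauchy–Schwarz, the $(i,j)$ entry of each of $\Delta_0,\dots,\Delta_{k-1}$ is at most $(\alpha_i\beta_j-1)/n$ in absolute value. Whp, $\alpha$ and $\beta$ are positive integer vectors with sums at most $Cn$, and there are at most $2^{Cn}$ such vectors.

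Fix $\varepsilon\in(0,1)$. Constants $C$ below do not depend on $\varepsilon$, $p$ or $B$.

**Step 1: The threshold.** For deterministic $\theta$ with $|\theta-\tau|\le p$, the entries of $(M^\theta-M^\circ)\odot\omega(G)$ are independent, bounded by $H$, and nonzero with probability at most $p$. They are centered because $\omega$ is odd. Since $\theta\to\tau$, we may take $p$ arbitrarily small, and Lemma B.1 shows that this matrix has norm $o(\sqrt n)$. It remains to study
$$F=n^{-1/2}(M-M^\theta)\odot\omega(G).$$

**Step 2: Rows and columns with large updates.** Put $q_{ij}=\alpha_i\beta_j/\sqrt n$. We claim that $F_{ij}\ne0$ implies $\big||G_{ij}|-\theta\big|\le q_{ij}$.

- If $M_{ij}=1$ and $M^\theta_{ij}=0$, the last factor of $M$ gives $\theta-q_{ij}\le|G_{ij}|\le\theta$.
- If $M_{ij}=0$ and $M_{ij}^\theta=1$, a vanishing factor of $M$ gives $\theta<|G_{ij}|\le\theta+q_{ij}$.

In both cases $|\omega(G_{ij})|\le H+q_{ij}$. For $p\in(0,1/4)$ let $X_{ij}=\mathbf 1\{||G_{ij}|-\theta|\le q_{ij}\le p\}$. Distinguishing $q_{ij}\le p$ from $q_{ij}>p$ yields
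$$\sqrt n|F_{ij}|\le(H+1)X_{ij}+(H/p+1)q_{ij},\qquad\mathbb EX_{ij}\le2\min(q_{ij},p).$$

Let $I=\{i:\alpha_i\le B\}$ and $J=\{j:\beta_j\le B\}$. Lemma B.1, applied over all $(\alpha,\beta,\theta)$, gives whp
$$\|F_{I^c\times[n]}\|_*\le\frac{C}{\sqrt{\log(1/(2p))}}+\frac Cp\|\alpha^{>B}\|_n\|\beta\|_n .$$
Also $\|\Delta_{I^c\times[n]}\|_*\le\|\alpha^{>B}\|_n\|\beta\|_n$. The analogous bounds hold for the columns in $J^c$. Choose first $p$ small and then $B$ large. Whp, the parts of $F$ and $\Delta$ outside $I\times J$ then have norm at most $\varepsilon$.

**Step 3: The remaining block.** In this step all matrices are restricted to $I\times J$. The shifts $\sqrt n\Delta_0,\dots,\sqrt n\Delta_{k-1}$ have entries at most $B^2/\sqrt n$ in absolute value. The thresholds are separated, so whp $M=\mathbf 1\{|G+\sqrt n\Delta|>\theta_k\}$.

Round the factors of $\Delta$ to a fixed finite grid in $[-B,B]$, fine enough that the resulting matrix $\Delta^\sharp$ satisfies $|\Delta^\sharp_{ij}-\Delta_{ij}|\le\varepsilon/n$. There are at most $e^{Dn}$ possibilities for $(I,J,\Delta^\sharp,\theta)$, with $D$ independent of $n$. For each one define
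$$Y=\big(\mathbf 1\{|G+\sqrt n\Delta^\sharp|>\theta\}-M^\theta\big)\odot\omega(G),\qquad Z=\mathbf 1\big\{\big||G+\sqrt n\Delta^\sharp|-\theta\big|\le2\varepsilon/\sqrt n\big\}.$$
For large $n$, their entries are independent, bounded by $H+1$, and nonzero with probability $O(n^{-1/2})$. By Lemma B.1, all these matrices are simultaneously within $O(\sqrt{n/\log n})$ of their expectations.

Rounding $\Delta$ and $\theta_k$ can change a mask entry only where $Z_{ij}=1$. Hence $|\sqrt nF_{ij}-Y_{ij}|\le(H+1)Z_{ij}$. Since $\mathbb EZ_{ij}\le4\varepsilon/\sqrt n$, we obtain
$$\|F-n^{-1/2}\mathbb EY\|_*\le C\varepsilon+o(1).$$
With $t=\sqrt n\Delta_{ij}^\sharp=O(n^{-1/2})$, oddness of $\omega$ gives
$$\mathbb EY_{ij}=\int_{\theta-t}^{\theta+t}\omega(g)\gamma(g)\,dg=2t\,\omega(\theta)\gamma(\theta)+O(1/n).$$
Therefore $\|n^{-1/2}\mathbb EY-2\omega(\theta)\gamma(\theta)\Delta^\sharp\|_*=O(n^{-1/2})$. Finally, $\theta\to\tau$, $\|\Delta^\sharp-\Delta\|_*\le\varepsilon$ and $\|\Delta\|_*\le C$.

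The three steps bound the norm in the theorem by $C\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. ∎

### B.2 Proof of Proposition 3

(a) Row $i$ of $\Delta_{k-1}$ has Euclidean norm at most $\alpha_i\|\beta\|_n/\sqrt n$, which is $o(1)$ uniformly in $i$. By Theorem 2, the rows of $n^{-1/2}(M-M^\circ)\odot\operatorname{sign}(G)$ also have norm $o(1)$ uniformly. The squared norm of such a row is its number of nonzero entries divided by $n$. The same argument applies to columns.

(b) By (a), $\|M-M^\circ\|_F=o(n)$. Also $\|M^\circ-s_k\mathbf 1\mathbf 1^\top\|_*=O(\sqrt n)$. So $E=M-s_k\mathbf 1\mathbf 1^\top$ has norm $o(n)$ and entries in $[-1,1]$. For tame $u,w$, truncate at $B$ and bound the remainder in Frobenius norm:
$$\|E\odot uw^\top/n\|_*\le B^2\|E\|_*/n+\|u^{>B}\|_n\|w\|_n+\|u\|_n\|w^{>B}\|_n .$$
Let $n\to\infty$ and then $B\to\infty$, and sum over the rank-one terms of $\Delta'$.

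(c) The conditional mean $\mathbb E[V\mid G]$ equals $G$, $\sqrt{2/\pi}\operatorname{sign}(G)$ or $0$, and Theorem 2 covers its contribution. Given everything except $G'$, the matrix $(M-M^\circ)\odot(V-\mathbb E[V\mid G])$ has independent centered entries with bounded fourth moments. By (a) and Latała's inequality its norm is $o(\sqrt n)$. ∎

### B.3 Proof of Theorem 6

Put $A_k=\mathbf 1\{|G|>\tau_k\}\odot W_0$ for $k<K$, with $A_0=W_0$, and $A_K=c\,\mathbf 1\{|G|>\tau_K\}\odot V/\sqrt n$. Collect the rescaled $(i,j)$ entries $\sqrt nA_{k,ij}$ over all rounds and layers in one vector. These vectors are iid over $(i,j)$, centered and sub-Gaussian, and their covariance is that of the surrogate. All $A_k$ and $\bar A_k$ have bounded spectral norm whp.

Let $\mathcal P$ be the set of formal expressions built from $\mathbf 1$, $a_0$ and the columns of $U_0$ by linear combinations, coordinatewise products, and multiplication with these matrices or their transposes. Each $P\in\mathcal P$ can be evaluated in either ensemble, $A$ or $\bar A$.

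**Lemma B.2 (Polynomials).** *For $P\in\mathcal P$, the average $\langle P\rangle$ converges to the same constant in both ensembles.*

*Proof.* By linearity, assume $P$ is a monomial. It is then a rooted tree with $e$ directed edges labelled by matrices, and with vertices labelled by monomials in the initial vectors. The average $\langle P\rangle$ is $n^{-1-e/2}$ times a sum over maps from the vertices to $[n]$. Each summand is a product of rescaled matrix entries and vertex labels, and has bounded moments.

A summand has mean zero unless every ordered index pair it uses is used at least twice. Its image is connected, so it then involves at most $e/2+1$ indices. Only summands with exactly $e/2+1$ indices contribute in the limit, and these use every pair exactly twice. Their means depend on the matrices only through the covariance. So $\mathbb E\langle P\rangle$ has the same limit in both ensembles.

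For the variance, two summands with disjoint index sets are independent. Otherwise their joint image is connected, and a nonzero covariance requires every pair to be used at least twice in total. This leaves at most $e+1$ indices, against the normalization $n^{-2-e}$. The variance is $O(1/n)$. ∎

Call a pair $(z,\bar z)$ of vector sequences, one from each system, *matched* if for every $\varepsilon>0$ there is a $P\in\mathcal P$ such that whp
$$\|z-P(A)\|_n\le\varepsilon\quad\text{and}\quad\|\bar z-P(\bar A)\|_n\le\varepsilon.$$
We name a pair by its first component.

**Lemma B.3 (Matched vectors).** *Matched vectors are tame, and their inner products converge to the same constants in both systems. Matching is preserved by:*

1. *adding vectors with $\|\cdot\|_n\to0$;*
2. *linear combinations whose coefficients converge to common constants;*
3. *multiplication with $A_k$ or $A_k^\top$, and with $\bar A_k$ or $\bar A_k^\top$ in the surrogate;*
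4. *the maps $h\mapsto\phi(h)$ and $(h,b)\mapsto\phi'(h)\odot b$.*

*Proof.* By (1), $\|z^{>2B}\|_n^2\le4\langle P^4\rangle/B^2+4\varepsilon^2$, which gives tameness. By Lemma B.2, for every $\varepsilon$ the inner products in both systems lie whp within $C\varepsilon$ of one constant. These constants are Cauchy as $\varepsilon\to0$, which gives the common limit. Items 1–3 follow from the norm bounds.

For item 4, first take $P,P'\in\mathcal P$ and a continuous function $\Phi$ of polynomial growth. We show that $\Phi(P,P')$ is matched. Apply the same linear change of matrices to both ensembles, discarding combinations of variance zero, so that the Gaussian matrices become independent with variance $1/n$. Apply the Master Theorem to the program computing $P$ and $P'$.

For each product $Az$ in this program, form the expression $Az-\sum_yc_yy\in\mathcal P$. Let $\mathbf z$ be the list of these expressions and the initial vectors. By induction along the program, $P$ and $P'$ are coordinatewise polynomials in $\mathbf z$. This is an algebraic identity, so it holds in both ensembles. Thus $\Phi(P,P')=\tilde\Phi(\mathbf z)$ with $\tilde\Phi$ continuous of polynomial growth.

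The empirical moments of $\mathbf z$ converge to those of a Gaussian vector $\mathbf Z$ in the Gaussian ensemble, and by Lemma B.2 in both ensembles. Gaussian laws are determined by their moments. Hence, for every polynomial $Q$ and in both ensembles,
$$\|\tilde\Phi(\mathbf z)-Q(\mathbf z)\|_n^2\to\mathbb E\big(\tilde\Phi(\mathbf Z)-Q(\mathbf Z)\big)^2.$$
Polynomials are dense in Gaussian $L^2$ and $Q(\mathbf z)\in\mathcal P$, so $\Phi(P,P')$ is matched.

For general matched $h$, use that $\phi$ is Lipschitz. For the product, boundedness and Lipschitz continuity of $\phi'$ together with Cauchy–Schwarz give
$$\|\phi'(h)\odot b-\phi'(P)\odot P'\|_n\le C\|b-P'\|_n+C\|h-P\|_n^{1/2}\langle P'^4\rangle^{1/4}.$$
Choose first $P'$ close to $b$ and then $P$ close to $h$. ∎

**Concluding the proof.** We show, by induction in the order of computation, that every forward and backward vector of IMP is matched with its surrogate counterpart.

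Outputs are inner products of matched vectors. So outputs and loss derivatives converge to common constants, and all updates accumulated so far are tame with matched factors. The current $a$ and $U\xi$ are matched by item 2.

Consider the start of round $k\ge1$. The entries of $\sqrt n\Delta_{k-1}$ have mean square $\|\Delta_{k-1}\|_F^2/n\to0$. By Proposition 3(a) for the previous round, $M_{k-1}$ differs from $\mathbf 1\{|G|>\tau_{k-1}\}$ in $o(n^2)$ entries. This is trivial for $k=1$, where $\tau_0=0$. So the empirical law of the rescaled trained magnitudes converges to that of $|g|\mathbf 1\{|g|>\tau_{k-1}\}$. Its tail function is continuous and strictly decreasing near $\tau_k$, and therefore $\theta_k\to\tau_k$.

Let $\Delta_{k,t}$ be the unmasked update accumulated after $t$ steps of round $k$. By Theorem 2 and Proposition 3, the current hidden matrix of IMP is
$$A_k+\kappa_k\Delta_{k-1}+s_k\Delta_{k,t}+o(1)$$
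in spectral norm. The middle term is absent for $k=0$ and has coefficient $c\kappa_V$ for $k=K$. The surrogate matrix has the same form without the error term.

A tame matrix with matched factors acts on a matched vector $z$ as $\sum_m\langle w_m,z\rangle u_m$, and its transpose acts analogously. So by items 1–3, multiplication with the current hidden matrix or its transpose preserves matching. Item 4 covers the nonlinearities. This completes the induction. ∎

### B.4 Proof of Theorem 8

By Theorem 6 we may work in the surrogate. Error terms refer to $n\to\infty$ followed by $\eta\to0$. Unmarked vectors belong to the initial network, with hidden weights $\bar A_0$. Hats refer to the network with hidden weights $c\bar A_1$. The two matrices have equal variance and entrywise correlation $\sqrt v$. Both networks, and the reinitialized surrogate, have limiting output zero because $a_0$ is independent of their features. Let $\chi_i$ be the loss derivative at zero for example $i$.

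**The update.** During the $T$ steps, the hidden matrices move by $O(\eta)$ in spectral norm, and $a$ and the forward vectors move by $O(\eta)$ in $\|\cdot\|_n$. The backward vectors move by $o(1)$. This follows by downward induction on $l$ from tameness of $b^l$ and
$$\|\delta_t^l-\delta^l\|_n\le C\|b_t^l-b^l\|_n+CB\|h_t^l-h^l\|_n+C\|(b^l)^{>B}\|_n.$$
Thus, in spectral norm,
$$\bar\Delta_0^l=-\frac{\eta T}{N}\sum_j\chi_j\frac{\delta^l(\xi_j)x^{l-1}(\xi_j)^\top}{n}+o(\eta).$$

**The ticket.** Adding $c\kappa\bar\Delta_0^l$ to the hatted network changes $\hat h^l$ by some $e^l$ and $\hat x^l$ by some $z^l$. Both have norm $O(\eta)$, and $z^1=0$. Put $R^l=z^l-\phi'(\hat h^l)\odot e^l$. Then
$$\langle\hat b^l,z^l\rangle=\langle\hat b^{l-1},z^{l-1}\rangle+c\kappa\langle\hat\delta^l,\bar\Delta_0^l\hat x^{l-1}\rangle+\langle\hat b^l,R^l\rangle+O(\eta^2).$$
Coordinatewise, $|R^l|\le C\min(|e^l|^2,|e^l|)$. So $|\langle\hat b^l,R^l\rangle|\le CB\eta^2+C\eta\|(\hat b^l)^{>B}\|_n$ for every $B$, and this term is $o(\eta)$ by tameness. Summing over $l$, the limiting loss of the ticket is
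$$\mathcal L_0-\frac{c\kappa T\eta}{N^2}\sum_{l=2}^L\chi^\top(D^l\odot S^{l-1})\chi+o(\eta),$$
where $D^l_{ij}=\lim\langle\hat\delta^l(\xi_i),\delta^l(\xi_j)\rangle$ and $S^l_{ij}=\lim\langle\hat x^l(\xi_i),x^l(\xi_j)\rangle$.

**Positivity.** Take $m$ exchangeable Gaussian networks that share $U_0,a_0$ and whose hidden matrices have pairwise correlation $\sqrt v$. The limiting Gram matrix of their averaged activations is $(1-1/m)S^l+O(1/m)$. Letting $m\to\infty$ gives $S^l\succeq0$. Likewise $D^l\succeq0$. By the Schur product theorem, every term of the sum is nonnegative.

At initialization, the Master Theorem's corrections $\sum_yc_yZ^y$ vanish in the backward pass, because $a_0$ is centered and independent of the forward pass (Yang, 2020). The limiting backward variables are thus independent of the forward ones, which gives
$$D^2_{ii}=v^{(L-2)/2}\prod_{l=2}^L\mathbb E\big[\phi'(Z^{\hat h^l(\xi_i)})\phi'(Z^{h^l(\xi_i)})\big]>0.$$
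The matrix $S^1$ is positive definite by assumption. Hence
$$\chi^\top(D^2\odot S^1)\chi\ge\lambda_{\min}(S^1)\sum_iD^2_{ii}\chi_i^2>0.\qquad∎$$

### B.5 Proof of Theorem 9

**(a)** Integrating the derivative of $t\mapsto\phi(tz)/t$ gives $|\phi(tz)-t\phi(z)|\le c_\phi$ for $t\in(0,1]$. Note that $\kappa<1$.

Let $W^l=W_0^l+\Delta_0^l$ and $\Lambda=1+\max_l\|\Delta_0^l\|_*$. By Theorems 2 and 6, the hidden matrices of the ticket are $\kappa W^l+E^l$, where
$$E^l=\mathbf 1\{|G^l|>\tau\}\odot W_0^l-\kappa W_0^l+o(1).$$
Whp, $\|E^l\|_*$, $\|W_0^l\|_*$, $\|a_0\|_n$ and $\|U_0\|_*/\sqrt n$ are bounded by an absolute constant. The activations of the ticket then satisfy $\|\hat x^l\|_n\le C\Lambda^{l-1}$ for all $\|\xi\|\le1$.

The errors $\epsilon_l=\|\hat x^l-\kappa^{l-1}x^l\|_n$ obey $\epsilon_1=0$ and
$$\epsilon_l\le\big\|\kappa W^l(\hat x^{l-1}-\kappa^{l-2}x^{l-1})+E^l\hat x^{l-1}\big\|_n+c_\phi\le C\Lambda\epsilon_{l-1}+C\Lambda^{l-2}.$$
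So $\epsilon_L\le C\Lambda^{L-2}$. Taking the inner product with $a_0$ proves (a).

**(b)** We bound the loss of the dense network by a standard comparator argument (Brutzkus et al., 2018; Ji and Telgarsky, 2020; Cai et al., 2024).

Let $w\in\mathbb R^n$ consist of the values of $\psi$ at the rows of $U_0$. Let $\Omega$ be the event that
$$\|a_0\|_n^2\in[\tfrac12,2],\qquad\|w\|_n\le2,\qquad\|W_0\|_*\le3,\qquad\|U_0\|_*\le2\sqrt n,$$
and that $y\langle w,x^1(\xi)\rangle\ge\varrho/2$ on the support of $\mathcal D$. This event depends only on the initialization and holds whp. For the last condition, apply the law of large numbers on a finite net of the unit ball, and use that $\xi\mapsto\langle w,x^1(\xi)\rangle$ is $4$-Lipschitz under the other conditions.

Put $\Gamma=a_0w^\top/n$, so that $\|\Gamma\|_F\le3$ on $\Omega$. Let $\Delta_{0,t}$ be the update after $t$ steps and $f_t$ the corresponding network. Its gradient is $\nabla f_t=(a_0\odot\phi'(h^2))(x^1)^\top/n$. On $\Omega$ there is a constant $C_0=C_0(\phi)$ with
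$$\|\nabla f_t\|_F\le C_0,\qquad y\langle\nabla f_t,\Gamma\rangle_F\ge\nu\varrho/4,\qquad|\langle\nabla f_t,\Delta_{0,t}\rangle_F-f_t|\le C_0 .$$
The last bound holds because the difference equals
$$\langle a_0,\phi'(h^2)\odot h^2-\phi(h^2)\rangle-\langle a_0\odot\phi'(h^2),W_0x^1\rangle.$$

Let $\ell(m)=\log(1+e^{-m})$, $m_t=y_tf_t(\xi_t)$ and $R=4(C_0+\log T)/(\nu\varrho)$. Then $y_t\langle\nabla f_t,R\Gamma-\Delta_{0,t}\rangle_F\ge\log T-m_t$. The loss $\ell$ is convex and decreasing, with $\ell'^2\le\ell$ and $\ell(\log T)\le1/T$. For $\eta\le C_0^{-2}$ it follows that
$$\begin{aligned}\|\Delta_{0,t+1}-R\Gamma\|_F^2-\|\Delta_{0,t}-R\Gamma\|_F^2&\le2\eta\,\ell'(m_t)(\log T-m_t)+\eta\,\ell(m_t)\\&\le2\eta/T-\eta\,\ell(m_t).\end{aligned}$$
Summing gives $\sum_{t<T}\ell(m_t)\le9R^2/\eta+2$ on $\Omega$. Each sample is independent of the current iterate, so the randomly stopped network satisfies
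$$\mathbb E\big[\mathbf 1_\Omega\,\mathbb E_{\mathcal D}\,\ell(yf(\xi))\big]\le\frac{9R^2/\eta+2}{T}.$$

Part (a) holds whp conditionally on the samples and the stopping time, and hence unconditionally by dominated convergence. For $L=2$, it shows that $y\hat f(\xi)\le1$ implies $yf(\xi)\le(1+C)/\kappa$, where $C$ does not depend on $T$. By Markov's inequality, whp both errors are at most
$$\frac{\mathbb E_{\mathcal D}\,\ell(yf(\xi))}{\ell((1+C)/\kappa)}.$$
Since $\varrho\le|\phi(0)|+1$ and $\eta\le C_0^{-2}$, the term $2/T$ is absorbed into the stated bound.

**(c)** Take $\psi(\mathbf g)=d^{-1/2}\sum_iy_i\mathbf g_i$. Gaussian integration by parts shows that $\mathcal D$ has margin $\nu/\sqrt d$ for every labelling. Errors are multiples of $1/d$, so the first claim follows from (b) and Markov's inequality.

By Corollary 7, the limit $F$ of $\tilde f_t$ is a deterministic function of the $t$ retraining samples alone. The test input is absent from these samples with probability at least $1-t/d$. In that case its label is uniform and independent of $F$. Hence $\mathbb P(yF(\xi)\le0)\ge\frac12(1-t/d)$, and convergence in probability gives the second claim. ∎
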